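\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\usepackage{times}
\def\T{{\mathrm{\scriptstyle T}}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionstar}{Assumption 3*}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}

\title{A short proof of the convergence rates for precision matrix
estimators with a shrunken characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rate bounds of
Molstad and Rothman for the Gaussian likelihood precision matrix estimator
with an $L_1$ penalty on a linear characteristic. The first-order
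optimality condition and the formula for a difference of two inverses give
one inequality that contains both the Frobenius and the $L_1$ bound. It
also covers the case where the matrices defining the characteristic are
estimated. No Taylor remainder, localization or cone condition is needed.
One hypothesis has to be corrected: we show by example that the original
theorem is false under its coordinatewise moment condition, and we impose
that condition also along the directions determined by the penalty. The
corrected condition holds for Gaussian and sub-Gaussian vectors. The rates
and all other hypotheses are unchanged.
\end{abstract}

\section{Introduction}
Predictions often depend on a precision matrix $\Omega_*$ only through a
product $A\Omega_*B$, where $A\in\mathbb{R}^{a\times p}$ and
$B\in\mathbb{R}^{p\times b}$. To take advantage of sparsity in this
characteristic, \citet{molstad2018} studied
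\begin{equation}\label{eq:estimator}
\hat\Omega=\argmin_{\Omega\in\mathbb{S}^p_+}
\left\{\tr(S_n\Omega)-\log\det(\Omega)+\lambda_n|A\Omega B|_1\right\}.
\end{equation}
Here $S_n$ is the sample covariance matrix, $\lambda_n>0$,
$\mathbb{S}^p_+$ is the positive definite cone in the space $\mathbb{S}^p$
of symmetric matrices, and $|M|_1=\sum_{i,j}|M_{ij}|$. Their main theorem
bounds the error of $\hat\Omega$ in the Frobenius norm and that of
$A\hat\Omega B$ in the $L_1$ norm. Their second theorem allows $A$ and $B$
to be estimated.

Their proofs use six lemmas and follow the strategy of \citet{rothman2008}
and \citet{rothman2012}. A bound on the Taylor remainder of the
log-determinant, valid near $\Omega_*$, shows that the objective is larger
on a small sphere than at its center, so the minimizer lies inside. A
separate cone condition from \citet{negahban2012} then gives the $L_1$
bound. The sampling error is controlled by a tail bound for which they
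refer to \citet{lam2009} and \citet{bickel2008}. For estimated $A$ and
$B$, the sphere and cone arguments are carried out a second time.

We derive both theorems from two elementary lemmas, each proved in full.
The first replaces the Taylor, sphere and cone arguments, and the second
controls the sampling error. We do not prove the theorems exactly as
printed, because in that form they are false; see
Section~\ref{sec:example}. The fault lies in the tail bound, Lemma~3 of
\citet{molstad2018}, which concerns linear combinations of the variables
although moments are assumed only for individual variables. We assume
moments for those linear combinations as well. Our proof also applies,
under the printed assumptions, to every sequence of models for which that
tail bound is true, so it loses no case in which the original argument is
valid.

\section{Proposed method of proof}\label{sec:method}
Let $\Delta=\hat\Omega-\Omega_*$. Comparing gradients, instead of values,
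of the objective removes the determinant. What remains is a perfect square:
\begin{equation}\label{eq:idea}
\tr\{(\Omega_*^{-1}-\hat\Omega^{-1})\Delta\}
=\|\Omega_*^{-1/2}\Delta\hat\Omega^{-1/2}\|_F^2
\geq\frac{\|\Delta\|_F^2}{k_1(k_1+\|\Delta\|_F)},
\end{equation}
where $k_1$ bounds the eigenvalues of $\Omega_*$. This holds however far
$\hat\Omega$ is from $\Omega_*$, so it can be applied directly to the
estimator. The optimality condition bounds the left side, plus a multiple
of $|A\Delta B|_1$, by a small multiple of $\|\Delta\|_F$. Dividing by
$\|\Delta\|_F$ gives the first rate, and substituting back gives the second.

The ingredients have precedents. \citet{loh2015} analyzed penalized
estimators through first-order conditions, with separate curvature
conditions for small and large errors. For a weighted graphical lasso,
\citet{sun2017} bounded the left side of \eqref{eq:idea} using the mean
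value theorem and a localization step. The argument closest to ours is that
of \citet{soloff2020}, who bounded the same quantity, a multiple of the
symmetrized Stein loss, directly from the optimality condition of a
sign-constrained estimator. They noted that it is comparable to the squared
Frobenius error when both matrices have bounded spectra. Global lower
bounds with the shape of \eqref{eq:idea} are known for self-concordant
functions \citep[Theorem~4.1.7]{nesterov2004}. Keeping the $L_1$ error on
the left side is a standard device for the lasso
\citep[Chapter~6]{buhlmann2011}, and \citet{jankova2018} gave a bound of
that form for the graphical lasso. Our contribution is to combine these
ideas into a direct proof for \eqref{eq:estimator}, and to find and repair
the faulty hypothesis. We use none of these results as an input.

\section{Statistical Properties}\label{sec:theory}
We keep the setting and numbering of \citet{molstad2018}. The observations
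$X_1,\dots,X_n\in\mathbb{R}^{p_n}$ are independent copies of a centered
vector with covariance matrix $\Omega_*^{-1}$, and
$S_n=n^{-1}\sum_{i=1}^nX_iX_i^\T$. We take $p_n\geq2$, so that
$\log p_n>0$. The distribution of $X_1$ and the nonrandom matrices $A$ and
$B$ may change with $n$, and there is no upper bound on $a$ or $b$. The
constants $k_1,\dots,k_5$ are positive, finite and free of $n$. Write
$\varphi_j(\cdot)$ and $\sigma_j(\cdot)$ for eigenvalues and singular
values in decreasing order, and $A^+$ and $B^+$ for Moore--Penrose
pseudoinverses. The original assumptions are the following.

\begin{assumption}\label{A1}
The eigenvalues of $\Omega_*$ lie in $[k_1^{-1},k_1]$.
\end{assumption}

\begin{assumption}\label{A2}
Both $\sigma_{p_n}(A)$ and $\sigma_{p_n}(B)$ are at least $k_2$.
\end{assumption}

\begin{assumption}\label{A3}
Each coordinate satisfies $E\{\exp(tX_{1j}^2)\}\leq k_3$ for $|t|<k_4$.
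\end{assumption}

Let $\mathcal{U}_n$ consist of the coordinate vectors of
$\mathbb{R}^{p_n}$, the nonzero columns of $A^+$ and the transposed nonzero
rows of $B^+$, all scaled to unit Euclidean length. The corrected form of
Assumption~\ref{A3} is:

\begin{assumptionstar}
Each $u\in\mathcal{U}_n$ satisfies $E[\exp\{t(u^\T X_1)^2\}]\leq k_3$ for
$|t|<k_4$.
\end{assumptionstar}

This holds for uniformly sub-Gaussian vectors, and hence for normal vectors
under Assumption~\ref{A1}. For $t\geq0$, Jensen's inequality bounds the
expectation by $\max_jE\{\exp(t|u|_1^2X_{1j}^2)\}$. Assumptions~\ref{A3}
and~3* are therefore equivalent, up to the value of $k_4$, when the vectors
in $\mathcal{U}_n$ have bounded $L_1$ norms, e.g., when $A$ and $B$ are
diagonal or $p_n$ is bounded.

Let $\mathcal{G}$ be the support of $A\Omega_*B$, and let
$[\,\cdot\,]_{\mathcal{G}}$ set to zero the entries outside $\mathcal{G}$.
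The rates involve the compatibility constant
$$\xi(p_n,\mathcal{G})=\sup_{M\in\mathbb{S}^{p_n},\,M\neq0}
\frac{|[AMB]_{\mathcal{G}}|_1}{\|M\|_F}.$$
Set $K_0=8k_2^{-2}(1+k_3k_4^{-2})$.

\begin{theorem}\label{thm1}
Let Assumptions \ref{A1}, \ref{A2} and 3* hold, and let
$\lambda_n=K_1(\log p_n/n)^{1/2}$ for a fixed $K_1\geq K_0$. If
$\xi^2(p_n,\mathcal{G})\log p_n=o(n)$, then
\begin{align*}
\text{(i)}\quad&\|\hat\Omega-\Omega_*\|_F
=O_P\{\xi(p_n,\mathcal{G})(\log p_n/n)^{1/2}\},\\
\text{(ii)}\quad&|A\hat\Omega B-A\Omega_*B|_1
=O_P\{\xi^2(p_n,\mathcal{G})(\log p_n/n)^{1/2}\}.
\end{align*}
\end{theorem}

The theorem holds whether or not $p_n$ diverges. One more condition lets us
express it through the cardinality $g_n$ of $\mathcal{G}$.

\begin{assumption}\label{A4}
Every $M\in\mathbb{S}^{p_n}$ satisfies
$\|[AMB]_{\mathcal{G}}\|_F\leq k_5\|M\|_F$.
\end{assumption}

The Cauchy--Schwarz inequality then gives
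$\xi(p_n,\mathcal{G})\leq k_5g_n^{1/2}$, which proves the next result.

\begin{corol}\label{cor1}
If Assumption~\ref{A4} is added to Theorem~\ref{thm1}, the errors in (i)
and (ii) are $O_P\{(g_n\log p_n/n)^{1/2}\}$ and
$O_P\{g_n(\log p_n/n)^{1/2}\}$, respectively.
\end{corol}

Now let $\tilde\Omega$ be defined by \eqref{eq:estimator} with estimators
$\hat A_n$ and $\hat B_n$ in place of $A$ and $B$. These may depend on
$X_1,\dots,X_n$ in any way.

\begin{assumption}\label{A5}
For some $a_n\to0$ and $b_n\to0$, we have
$|(\hat A_n-A)A^+|_1=O_P(a_n)$ and $|B^+(\hat B_n-B)|_1=O_P(b_n)$.
\end{assumption}

Write $\Phi_n=\max(a_n,b_n)|A\Omega_*B|_1$.

\begin{theorem}\label{thm2}
Let the conditions of Theorem~\ref{thm1} and Assumption~\ref{A5} hold. If
$\Phi_n^2\log p_n=o(n)$, then $\tilde\Omega$ exists and is unique with
probability tending to one, and
\begin{align*}
\text{(i)}\quad&\|\tilde\Omega-\Omega_*\|_F
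=O_P\{\xi(p_n,\mathcal{G})(\log p_n/n)^{1/2}
+\Phi_n^{1/2}(\log p_n/n)^{1/4}\},\\
\text{(ii)}\quad&|\hat A_n\tilde\Omega\hat B_n-A\Omega_*B|_1
=O_P\{\xi^2(p_n,\mathcal{G})(\log p_n/n)^{1/2}\\
&\hspace{130pt}
+\Phi_n^{1/2}\xi(p_n,\mathcal{G})(\log p_n/n)^{1/4}+\Phi_n\}.
\end{align*}
\end{theorem}

\section{Hadamard matrix example}\label{sec:example}
Assumption~\ref{A3} cannot take the place of Assumption~3*. The uniform
distribution on the signed coordinate vectors $\pm p^{1/2}e_j$ is a
familiar example of an isotropic distribution with a large sub-Gaussian
norm \citep[Section~3.4]{vershynin2018}. We rotate it so that its
coordinates are bounded, and let $A$ and $B$ undo the rotation.

For $n\geq8$, let $p=p_n$ be the largest power of two not exceeding
$n^{1/3}$. Let $H$ be a normalized Sylvester--Hadamard matrix of order $p$,
which is orthogonal and has entries $\pm p^{-1/2}$. Take $A=H^\T$, $B=H$,
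and $X_1$ uniform on the $2p$ vectors $\pm p^{1/2}He_j$.

\begin{prop}\label{prop1}
This model satisfies Assumptions \ref{A1}, \ref{A2}, \ref{A3} and \ref{A4},
and $\xi^2(p_n,\mathcal{G})=g_n=p$. If $\lambda_n=K_1(\log p/n)^{1/2}$ for
any fixed $K_1>0$, then for all large $n$, with probability at least $1/2$,
$$\|\hat\Omega-\Omega_*\|_F\geq\frac{p}{6n^{1/2}},\qquad
|A\hat\Omega B-A\Omega_*B|_1\geq\frac{p^{3/2}}{8n^{1/2}}.$$
\end{prop}

Since $p\log p=o(n)$, all hypotheses of Theorem~1 of \citet{molstad2018}
are met. Both errors nevertheless exceed the rates stated there by a factor
of order $(p/\log p)^{1/2}$, which diverges. The same example contradicts
their Corollary~1 and, with $\hat A_n=A$, $\hat B_n=B$ and $a_n=b_n=1/n$,
their Theorem~2. Our proof also shows what can be retained under
Assumption~\ref{A3}.

\begin{prop}\label{prop2}
For sufficiently large fixed $K_1$, Theorems \ref{thm1} and \ref{thm2} hold
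with Assumption~\ref{A3} in place of Assumption~3* in either of the
following cases.
\begin{itemize}
\item[(a)] The tail bound asserted in Lemma~3 of \citet{molstad2018} is
true: for some positive $C_1$, $C_2$ and $\nu_0$ free of $n$,
$$\pr\Big\{\max_{j,i}|[B^+(S_n-\Omega_*^{-1})A^+]_{ji}|\geq\nu\Big\}
\leq C_1p_n^2\exp(-C_2n\nu^2),\quad 0<\nu\leq\nu_0.$$
\item[(b)] In both the hypotheses and the conclusions,
$\xi(p_n,\mathcal{G})$ is replaced by
$\xi(p_n,\mathcal{G})+p_n(\log p_n)^{-1/2}$.
\end{itemize}
\end{prop}

Proposition~\ref{prop1} shows that the Frobenius rate for $\hat\Omega$ in
case (b) is attained.

\section*{Supplementary Material}
The supplement, which follows the references, proves Theorems \ref{thm1}
and \ref{thm2} and Propositions \ref{prop1} and \ref{prop2}.

\begin{thebibliography}{}

\bibitem[Bickel and Levina, 2008]{bickel2008}
Bickel, P.~J. and Levina, E. (2008).
\newblock Regularized estimation of large covariance matrices.
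\newblock {\em The Annals of Statistics}, 36(1):199--227.

\bibitem[B\"uhlmann and van~de Geer, 2011]{buhlmann2011}
B\"uhlmann, P. and van~de Geer, S. (2011).
\newblock {\em Statistics for High-Dimensional Data}.
\newblock Springer, Heidelberg.

\bibitem[Jankov\'a and van~de Geer, 2018]{jankova2018}
Jankov\'a, J. and van~de Geer, S. (2018).
\newblock Inference in high-dimensional graphical models.
\newblock arXiv:1801.08512.

\bibitem[Lam and Fan, 2009]{lam2009}
Lam, C. and Fan, J. (2009).
\newblock Sparsistency and rates of convergence in large covariance matrix
estimation.
\newblock {\em The Annals of Statistics}, 37(6B):4254--4278.

\bibitem[Loh and Wainwright, 2015]{loh2015}
Loh, P.-L. and Wainwright, M.~J. (2015).
\newblock Regularized $M$-estimators with nonconvexity: statistical and
algorithmic theory for local optima.
\newblock {\em Journal of Machine Learning Research}, 16:559--616.

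\bibitem[Molstad and Rothman, 2018]{molstad2018}
Molstad, A.~J. and Rothman, A.~J. (2018).
\newblock Shrinking characteristics of precision matrix estimators.
\newblock {\em Biometrika}, 105(3):563--574. arXiv:1704.04820.

\bibitem[Negahban et~al., 2012]{negahban2012}
Negahban, S.~N., Ravikumar, P., Wainwright, M.~J., and Yu, B. (2012).
\newblock A unified framework for high-dimensional analysis of
$M$-estimators with decomposable regularizers.
\newblock {\em Statistical Science}, 27(4):538--557.

\bibitem[Nesterov, 2004]{nesterov2004}
Nesterov, Y. (2004).
\newblock {\em Introductory Lectures on Convex Optimization}.
\newblock Kluwer, Boston, MA.

\bibitem[Rothman, 2012]{rothman2012}
Rothman, A.~J. (2012).
\newblock Positive definite estimators of large covariance matrices.
\newblock {\em Biometrika}, 99:733--740.

\bibitem[Rothman et~al., 2008]{rothman2008}
Rothman, A.~J., Bickel, P.~J., Levina, E., and Zhu, J. (2008).
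\newblock Sparse permutation invariant covariance estimation.
\newblock {\em Electronic Journal of Statistics}, 2:494--515.

\bibitem[Soloff et~al., 2020]{soloff2020}
Soloff, J.~A., Guntuboyina, A., and Jordan, M.~I. (2020).
\newblock Covariance estimation with nonnegative partial correlations.
\newblock arXiv:2007.15252.

\bibitem[Sun et~al., 2017]{sun2017}
Sun, Q., Tan, K.~M., Liu, H., and Zhang, T. (2017).
\newblock Graphical nonconvex optimization for optimal estimation in
Gaussian graphical models.
\newblock arXiv:1706.01158.

\bibitem[Vershynin, 2018]{vershynin2018}
Vershynin, R. (2018).
\newblock {\em High-Dimensional Probability}.
\newblock Cambridge University Press, Cambridge.

\end{thebibliography}

\clearpage
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs}
\subsection{Notation}
We abbreviate $p=p_n$, $\lambda=\lambda_n$ and $\xi=\xi(p_n,\mathcal{G})$,
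and put
$$\ell=(\log p/n)^{1/2},\qquad W=S_n-\Omega_*^{-1},\qquad N(M)=|AMB|_1.$$
Assumption~\ref{A2} gives $A^+A=BB^+=I_p$ and
$N(M)\geq\|AMB\|_F\geq k_2^2\|M\|_F$. Thus $N$ is a norm, and the choice
$M=\Omega_*$ in the definition of $\xi$ shows that $\xi\geq k_2^2$. Under
the conditions of either theorem, it follows that $\lambda\xi\to0$,
$\ell\to0$ and $n^{-1/2}=O(\lambda\xi)$.

\subsection{Proof of Theorem 1}
The first lemma is deterministic.

\begin{lemma}\label{lemma1}
Let Assumption~\ref{A1} hold, let $P$ be a norm on $\mathbb{S}^p$, and
write $L(\Omega)=\tr(S_n\Omega)-\log\det(\Omega)$. Then $L+\lambda P$ has a
unique minimizer $\bar\Omega$ over $\mathbb{S}^p_+$. With
$\Delta=\bar\Omega-\Omega_*$ and $r=\|\Delta\|_F$,
$$\frac{r^2}{k_1(k_1+r)}\leq
|\tr(W\Delta)|+\lambda\{P(\Omega_*)-P(\bar\Omega)\}.$$
\end{lemma}

\begin{proof}
By equivalence of norms, the objective is at least
$\sum_j\{c\,\varphi_j(\Omega)-\log\varphi_j(\Omega)\}$ for some $c>0$, so
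its sublevel sets are compact. It is also strictly convex, so $\bar\Omega$
exists and is unique. For $0<t<1$, minimality and the convexity of $P$ give
$$L(\bar\Omega)-L(\bar\Omega-t\Delta)
\leq\lambda\{P(\bar\Omega-t\Delta)-P(\bar\Omega)\}
\leq t\lambda\{P(\Omega_*)-P(\bar\Omega)\}.$$
Divide by $t$ and let $t\to0$. Since
$\nabla L(\bar\Omega)=S_n-\bar\Omega^{-1}
=W+\Omega_*^{-1}\Delta\bar\Omega^{-1}$, we obtain
$$\tr(W\Delta)+\|\Omega_*^{-1/2}\Delta\bar\Omega^{-1/2}\|_F^2
\leq\lambda\{P(\Omega_*)-P(\bar\Omega)\}.$$
The squared norm is at least
$r^2/\{\varphi_1(\Omega_*)\varphi_1(\bar\Omega)\}$, where
$\varphi_1(\Omega_*)\leq k_1$ and $\varphi_1(\bar\Omega)\leq k_1+r$.
\end{proof}

The second lemma starts from the usual proof of Bernstein's inequality. We
weight the union bound so that $a$ and $b$ can be arbitrarily large. The
term $R_n$ is needed only when $p$ does not diverge.

\begin{lemma}\label{lemma2}
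Under the conditions of Theorem~\ref{thm1}, there are nonnegative random
variables $R_n=O_P(n^{-1/2})$ such that
\begin{equation}\label{eq:noise}
|\tr(WM)|\leq\frac{\lambda}{2}N(M)+R_n\|M\|_F
\quad\text{for all }M\in\mathbb{S}^p.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal{E}$ be the event that some entry of $B^+WA^+$ exceeds
$\lambda/2$ in absolute value. Put $R_n=\|W\|_F$ on $\mathcal{E}$ and
$R_n=0$ otherwise. Then \eqref{eq:noise} holds on $\mathcal{E}$ by the
Cauchy--Schwarz inequality, and off $\mathcal{E}$ because
$\tr(WM)=\tr\{(B^+WA^+)(AMB)\}$. It remains to bound $R_n$.

Let $\tau=k_4/2$ and $c_0=k_3/\tau^2$, and take $n$ so large that
$\ell\leq\tau$. For $u,v\in\mathcal{U}_n$, let $Z=(u^\T X_1)(v^\T X_1)$.
Since $2|Z|\leq(u^\T X_1)^2+(v^\T X_1)^2$, Assumption~3* gives
$E(e^{\tau|Z|})\leq k_3$, and in particular $E(Z^2)\leq2c_0$. For
$|s|\leq\tau$, the exponential series shows that
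$e^{sZ}\leq1+sZ+(s/\tau)^2e^{\tau|Z|}$, whence
$E\{e^{s(Z-EZ)}\}\leq e^{c_0s^2}$. Now $nv^\T Wu$ is a sum of $n$
independent copies of $Z-EZ$, so Markov's inequality with $s=\pm\ell$ yields
\begin{equation}\label{eq:tail}
\pr(|v^\T Wu|>x\ell)\leq2p^{c_0-x},\quad x>0.
\end{equation}

The entries of $B^+WA^+$ are $v_j^\T Wu_i$, where $u_i$ is the $i$th column
of $A^+$ and $v_j^\T$ is the $j$th row of $B^+$. Let
$w_{ij}=k_2^2\|u_i\|_2\|v_j\|_2$. Both pseudoinverses have rank $p$ and
spectral norm at most $1/k_2$, so $w_{ij}\leq1$ and
$\sum_{i,j}w_{ij}^2\leq p^2$. Put $y=K_1k_2^2/2\geq c_0+4$. Summing
\eqref{eq:tail} with $x=y/w_{ij}$ over the pairs with $w_{ij}>0$, and using
$1/w\geq1-\log w$ and $y\log p\geq2$, we find
\begin{equation}\label{eq:union}
\pr(\mathcal{E})\leq2\sum_{i,j}p^{c_0-y/w_{ij}}
\leq2p^{c_0-y}\sum_{i,j}w_{ij}^{\,y\log p}
\leq2p^{c_0-y+2}\leq2p^{-2}.
\end{equation}
Finally, taking $u$ and $v$ to be coordinate vectors gives
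$E(\|W\|_F^2)\leq2c_0p^2/n$. Hence
$E(R_n)\leq\{E(\|W\|_F^2)\pr(\mathcal{E})\}^{1/2}\leq2(c_0/n)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Because $A\Omega_*B$ vanishes outside $\mathcal{G}$, the triangle
inequality gives, for every $\Delta\in\mathbb{S}^p$,
\begin{equation}\label{eq:penalty}
N(\Omega_*)-N(\Omega_*+\Delta)
\leq|[A\Delta B]_{\mathcal{G}}|_1-|[A\Delta B]_{\mathcal{G}^c}|_1
\leq2\xi\|\Delta\|_F-N(\Delta).
\end{equation}
Take $P=N$ in Lemma~\ref{lemma1}, so that $\Delta=\hat\Omega-\Omega_*$, and
insert \eqref{eq:noise} and \eqref{eq:penalty}:
\begin{equation}\label{eq:main}
\frac{r^2}{k_1(k_1+r)}+\frac{\lambda}{2}N(\Delta)\leq\alpha r,
\qquad\alpha=2\lambda\xi+R_n=O_P(\lambda\xi).
\end{equation}
Dropping the second term gives $r\leq k_1\alpha(k_1+r)$. With probability
tending to one, $k_1\alpha\leq1/2$ and therefore $r\leq2k_1^2\alpha$, which
is (i). Dropping the first term gives
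$N(\Delta)\leq2\alpha r/\lambda=O_P(\lambda\xi^2)$, which is (ii).
\end{proof}

\subsection{Proof of Theorem 2}
Estimating $A$ and $B$ changes the penalty by a factor close to one, so the
same two lemmas suffice.

\begin{proof}[Proof of Theorem 2]
Let $U=(\hat A_n-A)A^+$ and $V=B^+(\hat B_n-B)$. Then
$\hat A_nM\hat B_n=(I_a+U)AMB(I_b+V)$. As $|\cdot|_1$ is submultiplicative,
\begin{equation}\label{eq:perturb}
|\hat A_nM\hat B_n-AMB|_1\leq\delta N(M),\qquad
\delta=|U|_1+|V|_1+|U|_1|V|_1.
\end{equation}
By Assumption~\ref{A5}, $\delta=o_P(1)$ and
$\delta N(\Omega_*)=O_P(\Phi_n)$. We may thus work on the event
$\delta\leq1/4$. There $P(M)=|\hat A_nM\hat B_n|_1$ lies between
$(1-\delta)N(M)$ and $(1+\delta)N(M)$. It is therefore a norm, and
Lemma~\ref{lemma1} applies with $\bar\Omega=\tilde\Omega$. By
\eqref{eq:penalty},
\begin{align*}
P(\Omega_*)-P(\tilde\Omega)
&\leq2\delta N(\Omega_*)+(1-\delta)\{N(\Omega_*)-N(\tilde\Omega)\}\\
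&\leq2\delta N(\Omega_*)+2\xi r-\tfrac34N(\Delta).
\end{align*}
Using \eqref{eq:noise} again, we get in place of \eqref{eq:main}
\begin{equation}\label{eq:main2}
\frac{r^2}{k_1(k_1+r)}+\frac{\lambda}{4}N(\Delta)\leq\alpha r+\beta,
\qquad\beta=2\lambda\delta N(\Omega_*)=O_P(\lambda\Phi_n).
\end{equation}
If $r>k_1$, dividing \eqref{eq:main2} by $r$ gives
$1/(2k_1)\leq\alpha+\beta/k_1$. This has probability tending to zero,
because $\lambda\xi\to0$ and $\lambda\Phi_n\to0$. If $r\leq k_1$, then
$r^2\leq2k_1^2(\alpha r+\beta)$, so
$r\leq2k_1^2\alpha+k_1(2\beta)^{1/2}$. This proves (i). Returning to
\eqref{eq:main2},
$$N(\Delta)\leq4(\alpha r+\beta)/\lambda
=O_P\{\lambda\xi^2+\xi(\lambda\Phi_n)^{1/2}+\Phi_n\}.$$
This proves (ii), since \eqref{eq:perturb} gives
$|\hat A_n\tilde\Omega\hat B_n-A\Omega_*B|_1
\leq(1+\delta)N(\Delta)+\delta N(\Omega_*)$.
\end{proof}

\section{Additional information for the Hadamard matrix example}

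\begin{proof}[Proof of Proposition 1]
The vector $X_1$ has mean zero, covariance matrix $HH^\T=I_p$ and
coordinates $\pm1$. Since $H$ is orthogonal, Assumptions \ref{A1},
\ref{A2}, \ref{A3} and \ref{A4} hold with $k_1=k_2=k_4=k_5=1$ and $k_3=e$.
As $A\Omega_*B=I_p$, the set $\mathcal{G}$ is the diagonal. Thus $g_n=p$
and $\xi\leq p^{1/2}$, with equality attained at $M=I_p$.

Let $m_j$ count the observations equal to $\pm p^{1/2}He_j$, and put
$d_j=pm_j/n$. Then $H^\T S_nH={\rm diag}(d_1,\dots,d_p)$. In terms of
$\Theta=H^\T\Omega H$, the objective in \eqref{eq:estimator} is
$\sum_jd_j\Theta_{jj}-\log\det(\Theta)+\lambda|\Theta|_1$. By Hadamard's
inequality $\det(\Theta)\leq\prod_j\Theta_{jj}$, its minimizer $\hat\Theta$
is diagonal, so $\hat\Theta_{jj}=(d_j+\lambda)^{-1}$. With
$T_j=(n/p)^{1/2}|(d_j+\lambda)^{-1}-1|$, we have
\begin{equation}\label{eq:exact}
\|\hat\Omega-\Omega_*\|_F^2=\frac{p}{n}\sum_{j=1}^pT_j^2,\qquad
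|A\hat\Omega B-A\Omega_*B|_1=\Big(\frac{p}{n}\Big)^{1/2}\sum_{j=1}^pT_j.
\end{equation}
Each $m_j$ is binomial with parameters $n$ and $1/p$, and both $p$ and
$n/p$ diverge. By the central limit theorem, $(n/p)^{1/2}(d_1-1)$ is
asymptotically standard normal. Also
$(n/p)^{1/2}\lambda=K_1(\log p/p)^{1/2}\to0$. By Slutsky's theorem, $T_1$
converges in distribution to the absolute value of a standard normal
variable, so $\pr(T_1\leq1/4)$ has a limit below $1/5$. The $T_j$ are
identically distributed, so for large $n$ the expected number of $j$ with
$T_j\leq1/4$ is at most $p/4$. By Markov's inequality, with probability at
least $1/2$, more than $p/2$ of the $T_j$ exceed $1/4$. Both lower bounds
now follow from \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Proposition 2]
The bound $E(\|W\|_F^2)\leq2c_0p^2/n$ uses only Assumption~\ref{A3}, so
Assumption~3* was needed only for \eqref{eq:union}. In case (a), take
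$\nu=\lambda/2$, which is at most $\nu_0$ for large $n$. If
$C_2K_1^2\geq16$, then $\pr(\mathcal{E})\leq C_1p^{-2}$, and this serves in
place of \eqref{eq:union}. In case (b), \eqref{eq:noise} holds with
$R_n=\|W\|_F=O_P(pn^{-1/2})$. Then \eqref{eq:main} and \eqref{eq:main2}
hold with $\alpha=O_P[\lambda\{\xi+p(\log p)^{-1/2}\}]$, and the remaining
steps involve $\xi$ only through $\alpha$.
\end{proof}

\end{document}
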